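\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\PoE}{\mathsf{PoE}}
\newcommand{\cvx}{\mathsf{convex}}
\newcommand{\score}{\mathsf{score}}
\newcommand{\I}{\mathcal I}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

\title{Explainability Is Asymptotically Free in High-Dimensional Information Design with Lipschitz Utilities}
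\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear information design with an $m$-dimensional state, Chen, Lin, Tang, and Tucker-Foltz call a policy explainable if it partitions the state space into convex sets. They show that such policies may earn only a $1/(m+1)$ fraction of the optimum. We prove that the effect of dimension is reversed for Lipschitz utilities. For every continuous prior on $[0,1]^m$ and every finite signaling scheme, some convex partition has the same signals, the same signal probabilities, and posterior means within expected $\ell_\infty$-distance $1/(2\sqrt m)$ of the original ones. Hence a designer whose utility is $L$-Lipschitz in $\ell_\infty$ loses at most $L/(2\sqrt m)$, whatever the prior and the number of signals. This rate is tight in the worst case. Without any Lipschitz assumption, the loss is zero when payoffs are affine in the state and the receiver has at most $m$ actions. We then consider decision trees. If the attributes are independent and the utility is $L$-Lipschitz in the root-mean-square norm, a list of linear threshold tests loses at most $6L/\sqrt m$, again with no additional signals. A constant loss can occur if the attributes are dependent or the tests are axis-aligned. Finally, one linear program on polynomially many samples converts any given scheme into a linear classifier with the first guarantee, up to a factor of two and a sampling error.
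\end{abstract}

\section{Introduction}

An information designer commits to a rule that turns the state of the world into a signal, and a receiver acts on the resulting belief \citep{KG11}. Grades, credit ratings, and product labels are rules of this kind. The optimal rule can be hard to justify to the people it is applied to. Even when payoffs depend only on the posterior mean, it may have to randomize, or to pool states on both sides of a state that it treats differently \citep{KMS21,ABSY23}.

\citet{CLTT25} measure the cost of ruling this out. They require each signal to correspond to a convex set of states, and they define the \emph{price of explainability} (PoE) as the fraction of the optimal payoff that survives. With $m$ attributes, the worst-case PoE is exactly $1/(m+1)$. This suggests that explainable policies become useless as the state becomes richer. They ask for broad conditions under which the PoE is a constant, independent of the dimension and the number of signals.

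Their worst-case instance rewards the designer only for hitting certain posterior means exactly. Once small errors are tolerated, additional attributes can help.

\begin{example}\label{ex:intro}
A student has $m$ test scores $\theta_1,\dots,\theta_m$, independent and uniform on $[0,1]$. A school wants two grades. The expected first score should be $2/3$ under grade A and $1/3$ under grade B, and every other expected score should stay at $1/2$. Giving an A with probability $\theta_1$ achieves this, but it is a lottery.

If $m=1$, no cutoff comes close, because the two sides of any cutoff have means that differ by $1/2$. If $m\ge2$, the school can give an A when
\[
\theta_1-\tfrac12+\alpha\sum\nolimits_{k\ge2}\big(\theta_k-\tfrac12\big)\ \ge\ 0 .
\]
As $\alpha$ grows from $0$, the expected first score under A moves continuously from $3/4$ toward $1/2$, so some $\alpha$ gives exactly $2/3$. The other expected scores all move by the same amount, and their sum moves by at most its standard deviation. Each is therefore off by at most $1/\sqrt{12(m-1)}$.
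\end{example}

In this example, the extra attributes stand in for the lottery. They can do so because they are independent of $\theta_1$, the target scheme ignores them, and there are only two grades. Our main result is that none of these features is needed.

\subsection{Our Contributions}

\textbf{Overview of Results.}
In this overview the state space is $[0,1]^m$, the prior has a density, and the designer's utility $u\in[0,1]$ is a function of the posterior mean. An explainable policy must use no more signals than the scheme it competes with.

\begin{itemize}
\item[(1)] \emph{Convex partitions.} Every finite signaling scheme can be replaced by a convex partition that keeps the signal probabilities and moves the posterior means by at most $1/(2\sqrt m)$ in expected $\ell_\infty$-distance (Theorem~\ref{thm:structure}). If $u$ is $L$-Lipschitz in $\ell_\infty$, the designer thus loses at most $L/(2\sqrt m)$ (Theorem~\ref{thm:poe}). When $L=o(\sqrt m)$ and the optimal payoff is bounded away from zero, the PoE tends to $1$, uniformly over priors and numbers of signals. This answers the question above with a condition that leaves the prior unrestricted.

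The rate is tight under the uniform prior with two signals. The theorem also covers priors on $\R^m$ with finite variance, and under a Gaussian prior the rate is tight for every number $K\ge2$ of signals.

\item[(2)] \emph{Exact optimality.} There is no loss if $u$ is convex along a single direction. This covers every problem with affine payoffs in which the receiver has at most $m$ actions, although $u$ is then typically discontinuous (Corollary~\ref{cor:actions}).

\item[(3)] \emph{Decision trees.} Suppose that the attributes are independent and $u$ is $L$-Lipschitz in the root-mean-square norm, which is a stronger requirement. Then a rule list of linear threshold tests loses at most $6L/\sqrt m$ (Theorem~\ref{thm:list}). The loss need not vanish with dependent attributes or with axis-aligned tests (Proposition~\ref{prop:limits}).

\item[(4)] \emph{Computation.} Given polynomially many samples from any scheme, one linear program finds a linear classifier that loses at most $L/\sqrt m$ plus a sampling error, for all $L$-Lipschitz utilities at once (Theorem~\ref{thm:algorithm}).
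\end{itemize}

\textbf{Overview of Techniques.}
The conversion of \citet{CLTT25} keeps some posterior means exactly and gives up the others. We keep all the signals and place the entire error in one direction. For any vector $v\neq0$, we find a convex partition whose posterior means differ from the given ones only by multiples of $v$. To do so, we fit a linear classifier to the signals of the given scheme by minimizing the multiclass perceptron loss, with the slope of each score along $v$ held fixed. We fix these slopes at distinct values, so ties have probability zero. The first-order conditions for the free coefficients say that the probabilities are correct, and that the means are correct modulo $v$.

The error is then bounded by the standard deviation of a single linear statistic, however many signals there are. Every prior on the cube has a sign vector $v$ for which this standard deviation is at most $1/(2\sqrt m)$.

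For tightness, we show that a thin convex cell with its mean near the origin doubles its Gaussian measure when dilated by a factor of ten. Such cells therefore cover at most half of the prior. For rule lists, we greedily cut off halfspaces that contain balls around the target means. The remaining set is convex and far from the targets, so it has small probability by Talagrand's inequality.

\subsection{Additional Related Work}

\paragraph{Partitional information policies.}
\citet{DM19} and \citet{DK24} give conditions on the utility under which interval or convex partitions are exactly optimal. For a uniform one-dimensional prior, \citet{BCC26} obtain the $2/3$ guarantee of \citet{CLTT25} without extra signals when $K\ge3$. \citet{JWX26} study a different restriction, under which each coordinate is signaled separately. The classical purification theorem of \citet{DWW51} removes randomization at no cost, but it gives no control over the shape of the cells.

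\paragraph{The geometry of posterior means.}
The closest structural results are the following. \citet{KMSW24} show that every distribution of $K$ posterior means is dominated in convex order by that of a convex partition with at most $K$ cells. \citet{BGMN26} and \citet{W26} fix the signal probabilities and identify the extreme profiles of posterior means with hierarchical power diagrams. Lemma~3.1 of \citet{W26} shows that the means of two overlapping signals can be moved slightly in any prescribed direction, which gives another route to the qualitative part of our Lemma~\ref{lem:direction}. To our knowledge, these works do not bound the distance from a given scheme to a convex partition. That bound, and its decay with the dimension, is our main contribution.

\paragraph{Sources of the techniques.}
Finding a power diagram with prescribed cell probabilities by convex minimization goes back to \citet{AHA98}. Fixing one coefficient and matching the remaining moments is the mechanism of quantile regression \citep{KB78,CCG16}. Lemma~\ref{lem:cap} adapts to balls an observation of \citet{CLTT25}: the largest set with a given mean is cut out by a halfspace. Rule lists are due to \citet{R87}, and the use of decision trees to price explainability is due to \citet{MDRF20}.

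\section{Preliminaries}

\paragraph{The information design environment.}
The state $\theta$ lies in a closed convex set $\Theta\subseteq\R^m$, and its coordinates are called \emph{attributes}. Throughout, the prior $F$ has finite second moments and is \emph{continuous}, meaning that it has a density. We write $\bar\theta$ for its mean, $\Sigma$ for its covariance matrix, which is positive definite, and
\[
\sigma^2:=\tfrac1m\tr\Sigma
\]
for the average variance of an attribute. If $\Theta=[0,1]^m$, then $\sigma\le1/2$.

A $K$-signaling scheme $\pi$ consists of measurable functions $\pi_1,\dots,\pi_K\ge0$ that sum to one. Signal $i$ has probability $p_i=\E[\pi_i(\theta)]$ and posterior mean $\mu_i=\E[\theta\,\pi_i(\theta)]/p_i$. We discard signals of probability zero. Hyperplanes have probability zero, so each $\mu_i$ lies in the interior of $\Theta$. For a set $P$ with $F(P)>0$, let $\mu(P):=\E[\theta\mid\theta\in P]$.

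An instance $\I=(F,u)$ also specifies an interim utility $u:\Theta\to[0,1]$. The designer's payoff is $U(\pi)=\sum_ip_iu(\mu_i)$, and $\OPT_\I(K)$ is its supremum over schemes with at most $K$ signals.

\paragraph{Explainable information design.}
We use three classes of policies. The second and third are contained in the first.

\begin{definition}[Explainable policies]\leavevmode
\begin{itemize}
\item A \emph{$K$-convex-partitional policy} covers $\Theta$ by at most $K$ closed convex cells with disjoint interiors and announces the cell of the state.
\item A \emph{$K$-linear-score policy} has at most $K$ distinct affine functions $\ell_i$ and announces the index that maximizes $\ell_i(\theta)$. It is also called a linear classifier or a power diagram.
\item A \emph{$K$-rule list} has at most $K-1$ ordered halfspaces. It announces the first one that contains the state, or a default signal if none does. We count $\R^m$ as a halfspace.
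\end{itemize}
\end{definition}

We denote the corresponding suprema of $U$ by $\OPT^{\cvx}_\I(K)$, $\OPT^{\score}_\I(K)$, and $\OPT^{\mathsf{list}}_\I(K)$. When $\OPT_\I(K)>0$, the price of explainability is $\PoE^{\cvx}(\I,K)=\OPT^{\cvx}_\I(K)/\OPT_\I(K)$.

\paragraph{Lipschitz utilities.}
We write $|x|$ for the Euclidean norm and $\dist$ for Euclidean distance. The root-mean-square norm is $\|x\|_{\rm rms}=|x|/\sqrt m$. Since $\|x\|_{\rm rms}\le\|x\|_\infty$, a function that is $L$-Lipschitz in $\|\cdot\|_{\rm rms}$ is also $L$-Lipschitz in $\|\cdot\|_\infty$.

The $\ell_\infty$ norm gives dimension-free Lipschitz constants in standard models, because every affine function from $[0,1]^m$ to $[0,1]$ is $1$-Lipschitz in it. For example, let the receiver have any finite number of actions $a$. Let her payoff $r_a$ and the designer's payoff $s_a$ be such functions, and let her choose $a$ with probability proportional to $e^{\beta r_a(\mu)}$. The derivative of $u$ along $v$ is $\E_a[\partial_vs_a]+\beta\operatorname{Cov}_a(s_a,\partial_vr_a)$, so $L\le1+\beta/2$.

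\section{Price of Explainability of Convex-Partitional Policies}\label{sec:convex}

\subsection{Tight Characterization for Lipschitz Utility Functions}

Our main theorem does not involve the utility function.

\begin{theorem}[Every scheme is close to a convex partition]\label{thm:structure}
For any continuous prior and any $K$-signaling scheme with probabilities $p_i$ and posterior means $\mu_i$, there is a $K$-convex-partitional policy $(P_i)$ such that
\[
F(P_i)=p_i\ \text{ for all } i,\qquad\text{and}\qquad
\sum\nolimits_ip_i\,\|\mu(P_i)-\mu_i\|_\infty^2\ \le\ \frac{\sigma^2}{m}.
\]
On $[0,1]^m$, the right-hand side is at most $1/(4m)$.
\end{theorem}

The same partition therefore nearly preserves all Lipschitz payoffs at once, whether they belong to the designer, the receiver, or a third party. The theorem also applies to discontinuous utilities if errors of size $\delta$ are tolerated. By Markov's inequality, the signals whose means move by more than $\delta$ have total probability at most $\sigma^2/(m\delta^2)$.

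\begin{theorem}[PoE for Lipschitz utility functions]\label{thm:poe}\leavevmode
\begin{itemize}
\item \textbf{\emph{PoE lower bound.}} For any continuous prior, any $u$ that is $L$-Lipschitz in $\|\cdot\|_\infty$, and any $K\ge1$,
\[
\OPT^{\cvx}_\I(K)\ \ge\ \OPT^{\score}_\I(K)\ \ge\ \OPT_\I(K)-\frac{L\sigma}{\sqrt m}.
\]
\item \textbf{\emph{PoE upper bound.}} There is a universal constant $c_0>0$ with the following property. Let $m\ge1$, $0<L\le\sqrt m$, and $F=N(0,I_m)$. Some $u$ that is $L$-Lipschitz, even in $\|\cdot\|_{\rm rms}$, satisfies
\[
\OPT_\I(K)=1\qquad\text{and}\qquad\OPT^{\cvx}_\I(K)\ \le\ 1-c_0\frac{L\sigma}{\sqrt m}
\]
for every $K\ge2$. The same holds for $K=2$ when $F$ is uniform on $[0,1]^m$.
\end{itemize}
\end{theorem}

In particular, on the cube, $\PoE^{\cvx}(\I,K)\ge1-L/(2\sqrt m\,\OPT_\I(K))$.

\subsubsection{Proof of Theorem~\ref{thm:structure} and the Lower Bound Part}

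The proof has three steps. We confine the error to a direction $v$, bound its size, and then choose $v$. For $v\ne0$, define
\begin{equation}\label{eq:xi}
\rho(v)^2:=\frac1{v^\top\Sigma^{-1}v},\qquad
\xi(x):=\rho(v)^2\,v^\top\Sigma^{-1}(x-\bar\theta).
\end{equation}
Then $\xi(x+tv)=\xi(x)+t$ and $\E[\xi(\theta)^2]=\rho(v)^2$.

\paragraph{Confining the error to one direction.}

\begin{lemma}\label{lem:direction}
Let $\pi$ have probabilities $p_1,\dots,p_K>0$ and posterior means $\mu_1,\dots,\mu_K$. For any $v\neq0$ and any $c\in\R^K$, there are a convex-partitional policy $(P_1,\dots,P_K)$ and numbers $t_i$ such that
\[
F(P_i)=p_i,\qquad\mu(P_i)=\mu_i+t_iv,\qquad\sum\nolimits_ip_ic_it_i\ge0 .
\]
Moreover, there is a sequence of $K$-linear-score policies with probabilities $p_i$ whose posterior means converge to the $\mu(P_i)$.
\end{lemma}

\begin{proof}
The case $K=1$ is trivial, so let $K\ge2$. Let $\mathcal A$ be the space of affine functions on $\R^m$ that are constant along $v$. Since hyperplanes are null, $f\mapsto\E|f(\theta)|$ is a norm on the space of all affine functions. We omit the argument $\theta$ inside expectations.

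Fix $\eps\in(0,1)$. Put $\pi^\eps_i:=(1-\eps)\pi_i+\eps p_i$, and choose pairwise distinct numbers $c_i^\eps$ with $|c_i^\eps-c_i|\le\eps$. For $f_1,\dots,f_K\in\mathcal A$, define scores $\ell_i:=c_i^\eps\xi+f_i$ and the loss
\[
\Phi(f_1,\dots,f_K):=\E\Big[\max_j\ell_j-\sum_i\pi_i^\eps\ell_i\Big]
=\sum_i\E\Big[\pi_i^\eps\big(\max_j\ell_j-\ell_i\big)\Big]\ \ge\ 0 .
\]

\emph{A minimizer exists.} The function $\Phi$ is continuous, and it does not change when the same element of $\mathcal A$ is added to every $f_i$. We may thus take $f_1=0$. For $i\ne1$, keeping only terms $1$ and $i$ of the last sum gives
\[
\Phi\ \ge\ \eps\,(\min_jp_j)\,\E|\ell_i-\ell_1|
\ \ge\ \eps\,(\min_jp_j)\big(\E|f_i|-|c_i^\eps-c_1^\eps|\,\E|\xi|\big).
\]
So the sublevel sets with $f_1=0$ are compact, and $\Phi$ attains its minimum over $\mathcal A^K$. Let $\ell_i^\eps$ be the minimizing scores, and let $P_i^\eps:=\{x:\ell_i^\eps(x)=\max_j\ell_j^\eps(x)\}$.

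\emph{First-order conditions.} The scores have different slopes along $v$, so the maximizing index is almost surely unique. By dominated convergence, we may differentiate $\Phi$ under the expectation. This gives
\begin{equation}\label{eq:foc}
\E\big[(\one_{P_i^\eps}-\pi_i^\eps)f\big]=0\qquad\text{for all $i$ and all }f\in\mathcal A .
\end{equation}
Taking $f=1$ shows that $F(P_i^\eps)=p_i$. The minimum value of $\Phi$ is $\sum_i\E[(\one_{P_i^\eps}-\pi_i^\eps)\ell_i^\eps]$. By \eqref{eq:foc} the functions $f_i$ contribute nothing to this sum. Since $\Phi\ge0$,
\begin{equation}\label{eq:sign}
\sum\nolimits_ic_i^\eps\,\E\big[(\one_{P_i^\eps}-\pi_i^\eps)\xi\big]\ \ge\ 0 .
\end{equation}

\emph{Passing to the limit.} For $i\ne j$, the affine function $(\ell_i^\eps-\ell_j^\eps)/\E|\ell_i^\eps-\ell_j^\eps|$ has norm one. Along some sequence $\eps\to0$, all these functions converge to nonzero affine functions $h_{ij}=-h_{ji}$. Let
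\[
P_i:=\{x:h_{ij}(x)\ge0\text{ for all }j\ne i\}.
\]
Consider a point $x$ at which no $h_{ij}$ vanishes. Far enough along the sequence, $\ell_i^\eps(x)-\ell_j^\eps(x)$ has the sign of $h_{ij}(x)$ for all $i\neq j$. Hence $x$ lies in exactly one $P_i$, and $\one_{P_i^\eps}(x)\to\one_{P_i}(x)$ for every $i$. All other points lie in finitely many hyperplanes. So the closed convex sets $P_i$ cover $\R^m$ and have disjoint interiors.

By dominated convergence, $F(P_i)=p_i$ and $\mu(P_i^\eps)\to\mu(P_i)$. For the same reason, \eqref{eq:foc} and \eqref{eq:sign} hold with $P_i,\pi_i,c_i$ in place of $P_i^\eps,\pi_i^\eps,c_i^\eps$. The limit of \eqref{eq:foc} says that every $f\in\mathcal A$ takes the same value at $\mu(P_i)$ and at $\mu_i$. Thus $\mu(P_i)=\mu_i+t_iv$ for some $t_i$. Then $\E[(\one_{P_i}-\pi_i)\xi]=p_it_i$, and the limit of \eqref{eq:sign} is the required inequality.
\end{proof}

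\paragraph{Bounding the error.}
For any partition given by Lemma~\ref{lem:direction}, the conditional mean of $\xi$ on $P_i$ is $\xi(\mu_i)+t_i$. Jensen's inequality gives $\sum_ip_i(\xi(\mu_i)+t_i)^2\le\E[\xi^2]=\rho(v)^2$. Expanding the square and dropping a nonnegative term,
\begin{equation}\label{eq:jensen}
\sum\nolimits_ip_it_i^2\ \le\ \rho(v)^2-2\sum\nolimits_ip_i\,\xi(\mu_i)\,t_i .
\end{equation}
We apply the lemma with $c_i=\xi(\mu_i)$. The last sum is then nonnegative, so
\begin{equation}\label{eq:error}
\sum\nolimits_ip_it_i^2\ \le\ \rho(v)^2 .
\end{equation}

\paragraph{Choosing the direction.}
The average of $v^\top\Sigma^{-1}v$ over $v\in\{-1,1\}^m$ is $\tr\Sigma^{-1}$. The Cauchy--Schwarz inequality, applied to the eigenvalues, gives $\tr\Sigma^{-1}\ge m^2/\tr\Sigma=m/\sigma^2$. Therefore
\begin{equation}\label{eq:direction}
\rho(v)^2\le\sigma^2/m\qquad\text{for some }v\in\{-1,1\}^m .
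\end{equation}
For this $v$ we have $\|\mu(P_i)-\mu_i\|_\infty=|t_i|$, so \eqref{eq:error} proves Theorem~\ref{thm:structure}.

If $u$ is $L$-Lipschitz in $\|\cdot\|_\infty$, the partition earns at least $U(\pi)-L\sum_ip_i|t_i|\ge U(\pi)-L\sigma/\sqrt m$. By continuity of $u$, the payoffs of the linear-score policies in Lemma~\ref{lem:direction} converge to the payoff of the partition. Taking the supremum over $\pi$ proves the lower bound part of Theorem~\ref{thm:poe}.\qed

\subsubsection{Proof of Theorem~\ref{thm:poe}: Upper Bound Part}

For both priors we work with the standardized state $X=(\theta-\bar\theta)/\sigma$, whose coordinates are independent and symmetric with variance one. Set
\[
r:=\tfrac1{20},\qquad T:=\{re_1,-re_1\},\qquad\lambda:=L\sigma/\sqrt m\le1,\qquad
u(x):=\max\{0,\,1-\lambda\dist(x,T)\}.
\]
In the original coordinates, $u$ is $L$-Lipschitz in $\|\cdot\|_{\rm rms}$. Revealing the sign of $X_1$ induces the means $\pm\E|X_1|\,e_1$, and $\E|X_1|>r$. Flipping this signal with a suitable probability induces the means $\pm re_1$. So $\OPT_\I(K)=1$ for $K\ge2$.

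Fix a convex partition. Call a cell $P$ \emph{good} if $F(P)>0$ and $\dist(\mu(P),T)\le r/2$. The means of good cells have norm at most $3r/2$, so any two of them are within distance $3r$. We claim that the good cells have total probability at most $1-r^2/5$. Every other cell has utility at most $1-\lambda r/2$, so the claim proves the theorem with $c_0=r^3/10$.

\textbf{Case 1: at most one cell is good.} If there is one, let $p$ be its probability. The first coordinate of its mean has absolute value at least $r/2$. Hence
\[
pr/2\ \le\ \big|\E[X_1(\one_P-p)]\big|\ \le\ \sqrt{p(1-p)},
\]
which gives $1-p\ge r^2/(4+r^2)\ge r^2/5$.

\textbf{Case 2: the prior is uniform, $K=2$, and both cells are good.} We show that this is impossible. The cells are separated by a hyperplane $\{a^\top x=b\}$ with $|a|=1$. Their means lie on opposite sides of it and are within $3r$ of each other, so $\E|a^\top X-b|\le3r$. On the other hand, $Z=a^\top X$ is symmetric with $\E Z^2=1$ and $\E Z^4\le3$. Symmetry and H\"older's inequality give $\E|Z-b|\ge\E|Z|\ge1/\sqrt3>3r$.

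\textbf{Case 3: the prior is Gaussian and at least two cells are good.} The mean of a cell lies in its interior, and hence outside the interior of every other cell. So each good cell satisfies the hypothesis of the next lemma, which is proved in Appendix~\ref{app:dilation}.

\begin{lemma}\label{lem:dilation}
Let $F=N(0,I_m)$ and $r=1/20$. Let $P$ be a closed convex set with $F(P)>0$ and $|\mu(P)|\le3r/2$. If some point within distance $3r$ of $\mu(P)$ is outside the interior of $P$, then $F(10P)\ge2F(P)$.
\end{lemma}

The dilated cells $10P$ have disjoint interiors, so their probabilities sum to at most one. The good cells therefore have total probability at most $1/2$.\qed

\subsection{Better PoE under Convexity in One Direction}

A different choice of $c$ in Lemma~\ref{lem:direction} removes the first-order part of the loss.

\begin{theorem}\label{thm:semiconvex}
Let $F$ be continuous, $v\neq0$, and $M\ge0$. Suppose that for every $x\in\Theta$, the function $t\mapsto u(x+tv)+Mt^2/2$ is convex on $\{t:x+tv\in\Theta\}$. Then for every $K$,
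\[
\OPT^{\cvx}_\I(K)\ \ge\ \OPT_\I(K)-\tfrac12M\rho(v)^2 .
\]
In particular, there is no loss if $u$ is convex along one fixed direction.
\end{theorem}

\begin{proof}
Fix a scheme $\pi$. Each $\mu_i$ is interior to $\Theta$, so there is a subgradient $g_i$ with $u(\mu_i+tv)\ge u(\mu_i)+g_it-Mt^2/2$ whenever $\mu_i+tv\in\Theta$. Apply Lemma~\ref{lem:direction} with $c_i=g_i+M\xi(\mu_i)$. By \eqref{eq:jensen},
\[
\sum_ip_iu(\mu(P_i))-U(\pi)\ \ge\ \sum_ip_i\big(g_it_i-\tfrac M2t_i^2\big)
\ \ge\ \sum_ip_ic_it_i-\tfrac M2\rho(v)^2\ \ge\ -\tfrac M2\rho(v)^2 .\qedhere
\]
\end{proof}

For a smooth utility on the cube with $v^\top\nabla^2u\,v\ge-M\|v\|_\infty^2$ for all $v$, the direction in \eqref{eq:direction} bounds the loss by $M/(8m)$. The case $M=0$ covers persuasion with few actions.

\begin{corollary}\label{cor:actions}
Suppose that the receiver has at most $m$ actions, both players' payoffs from each action are affine in the state, and the receiver breaks ties in the designer's favor. Then $\OPT^{\cvx}_\I(K)=\OPT_\I(K)$ for every continuous prior and every $K$.
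\end{corollary}

\begin{proof}
Let $r_1,\dots,r_n$ be the receiver's payoffs, where $n\le m$. Choose $v\ne0$ orthogonal to the $n-1$ vectors $\nabla r_a-\nabla r_1$. The set of best responses is constant on each line parallel to $v$. On such a line, $u$ is the maximum of a fixed set of affine functions, so it is convex.
\end{proof}

\section{Price of Explainability of Decision Trees}\label{sec:trees}

A convex partition into $K$ cells need not be produced by a decision tree with $K$ leaves. We now show that, with independent attributes, even a tree that consists of one path of tests is nearly optimal.

\subsection{Rule Lists under Independent Attributes}

\begin{theorem}\label{thm:list}
Let $F$ be a continuous prior on $[0,1]^m$ with independent attributes, and let $u$ be $L$-Lipschitz in $\|\cdot\|_{\rm rms}$. Then for every $K\ge1$,
\[
\OPT^{\mathsf{list}}_\I(K)\ \ge\ \OPT_\I(K)-\frac{6L}{\sqrt m}.
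\]
\end{theorem}

The rate is tight by the uniform instance of Theorem~\ref{thm:poe}. The theorem matters when $K$ is large, since a few signals cannot move many independent attributes far in this norm. With many signals the gain from persuasion can be constant. It is $1/6$ in the instance of Proposition~\ref{prop:limits}(a) below.

We need two lemmas. The first produces one rule.

\begin{lemma}\label{lem:cap}
Let $R$ be a measurable set, and let $B$ be a closed Euclidean ball with center $y$ and radius $s>0$. There is a closed halfspace $H\supseteq B$ such that either $F(R\cap H)=0$ or $\mu(R\cap H)\in B$.
\end{lemma}

\begin{proof}
For unit vectors $e$, let $\psi(e):=\E[\one_R\,(e^\top(\theta-y)+s)_+]$. If $\psi(e)=0$ for some $e$, take $H=\{x:e^\top(x-y)+s\ge0\}$. Then $H\supseteq B$ and $F(R\cap H)=0$.

Otherwise $\min_e\psi(e)>0$ by compactness. The continuous function
\[
\Psi(a):=\E\big[\one_R\,\big(1+a^\top(\theta-y)+s|a|\big)_+\big]
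\]
is at least $|a|\min_e\psi(e)$, so it has a minimizer $a\in\R^m$. Let $H:=\{x:1+a^\top(x-y)+s|a|\ge0\}$, which contains $B$.

If $a\ne0$, the first-order condition is $\E[\one_{R\cap H}(\theta-y+sa/|a|)]=0$. So $R\cap H$ is null or has mean $y-sa/|a|\in B$. If $a=0$, then $H=\R^m$. The one-sided derivatives of $\Psi$ at $0$ give $\E[\one_R(e^\top(\theta-y)+s)]\ge0$ for every unit vector $e$, which means that $|\mu(R)-y|\le s$.
\end{proof}

The second lemma shows that a convex set far from the posterior means is unlikely.

\begin{lemma}\label{lem:talagrand}
Let $F$ be a product measure on $[0,1]^m$. For any scheme and any nonempty measurable convex set $R\subseteq[0,1]^m$,
\[
F(R)\sum\nolimits_ip_i\exp\big(\dist(\mu_i,R)^2/4\big)\ \le\ 1 .
\]
\end{lemma}

\begin{proof}
For such $F$ and $R$, the convex distance inequality of \citet[Theorem~4.1.1]{T95} gives $F(R)\,\E\exp(\dist(\theta,R)^2/4)\le1$. The function $\exp(\dist(\cdot,R)^2/4)$ is convex, so the claim follows from Jensen's inequality applied to each signal.
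\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Fix a scheme $\pi$, and let $K$ be its number of signals. Put $V:=U(\pi)$ and $\lambda:=L/\sqrt m$, which we may assume to be positive. Then $u$ is $\lambda$-Lipschitz in the Euclidean norm. Let $g_i:=(u(\mu_i)-V)/\lambda$, so that $\sum_ip_ig_i=0$.

\emph{Construction.} We build the list in rounds $j=1,\dots,J$, where $J:=\lfloor\log_2K\rfloor$. Define
\[
k_j:=\lfloor K/2^j\rfloor,\qquad s_j:=2\sqrt{(2j+1)\ln2},\qquad
\omega_{ij}:=p_i\big(e^{(g_i+s_j)_+^2/4}-1\big).
\]
In round $j$, let $I_j$ consist of the $k_j$ signals with the largest $\omega_{ij}$. Go through the signals $i\in I_j$ with $g_i+s_j>0$. For each of them, apply Lemma~\ref{lem:cap} to the set of states not yet covered and the ball of radius $g_i+s_j$ around $\mu_i$, and append the resulting halfspace. Since $\sum_jk_j<K$, this is a $K$-rule list.

Each cell of positive probability created in round $j$ has its mean in the corresponding ball. Its utility is thus at least $u(\mu_i)-\lambda(g_i+s_j)=V-\lambda s_j$.

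\emph{Few states survive each round.} Let $R_j$ be the part of the cube that is uncovered after round $j$, with $R_0=[0,1]^m$. It is convex and misses all the balls used so far. Jensen's inequality gives $\sum_i\omega_{ij}\ge e^{s_j^2/4}-1$, and we have $k_j/K\ge2^{-j-1}$. If $F(R_j)>0$, Lemma~\ref{lem:talagrand} yields
\[
\frac1{F(R_j)}\ \ge\ 1+\sum_{i\in I_j}\omega_{ij}\ \ge\ 1+\frac{k_j}K\big(e^{s_j^2/4}-1\big)
\ \ge\ \frac{k_j}K\,2^{2j+1}\ \ge\ 2^j .
\]
Hence $F(R_j)\le2^{-j}$. Put $s_0:=0$ and sum by parts. The non-default cells lose, relative to $V$, at most $\lambda$ times
\[
\sum_{j=1}^Js_j\big(F(R_{j-1})-F(R_j)\big)\le\sum_{j\ge1}(s_j-s_{j-1})2^{1-j}
=\sum_{j\ge1}2^{-j}s_j\le\Big(\sum_{j\ge1}2^{-j}s_j^2\Big)^{1/2}=\sqrt{20\ln2}<4 .
\]

\emph{The default cell.} Let $q:=F(R_J)$, so that $q\le2/K$, and suppose that $q>0$. By independence, $\Sigma\preceq I_m/4$. So any signal with probability $p$ and mean $\mu$ satisfies $p|\mu-\bar\theta|^2\le1/4$. The default cell therefore loses at most
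\[
q\lambda\sum_ip_i|\mu_i-\mu(R_J)|\ \le\ q\lambda\Big(\sum_i\frac{\sqrt{p_i}}2+\frac1{2\sqrt q}\Big)
\ \le\ \lambda\Big(\frac{q\sqrt K}2+\frac{\sqrt q}2\Big)\ \le\ \frac32\lambda .
\]
The list earns at least $V-6\lambda$. Taking the supremum over $\pi$ completes the proof.
\end{proof}

\subsection{Limits of Axis-Aligned Tests and Dependent Attributes}

Theorem~\ref{thm:list} fails if the tests must be axis-aligned, and it fails if independence is dropped. The proof is in Appendix~\ref{app:limits}.

\begin{proposition}\label{prop:limits}\leavevmode
\begin{itemize}
\item[(a)] Let $F$ be uniform on $[0,1]^m$. Some $u$ that is $1$-Lipschitz in $\|\cdot\|_{\rm rms}$ has $\OPT_\I(2^m)=1$, while every finite partition into axis-aligned rectangles earns at most $1-1/144$.
\item[(b)] There is a universal $c_1>0$ with the following property. For every $m\ge3$, there are a continuous prior on $[0,1]^m$ and a utility that is $45$-Lipschitz in $\|\cdot\|_{\rm rms}$ such that $\OPT_\I(3)=1$, while every decision tree with halfspace tests and at most three leaves earns at most $1-c_1$.
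\end{itemize}
\end{proposition}

\section{Computing Explainable Policies}\label{sec:computation}

Exact optimization over explainable policies is NP-hard already in one dimension \citep{CLTT25}. Our conversion, in contrast, is efficient. It needs only samples $(\theta^1,i^1),\dots,(\theta^N,i^N)$ of a state and the signal sent at that state. It uses neither the utility function nor a description of the prior.

\medskip
\noindent\textbf{Algorithm 1} (Converting a sampled scheme to a linear-score policy).
\begin{enumerate}
\item Let $\hat\Sigma$ be the covariance matrix of the empirical distribution of the states. For $k=1,\dots,m$, choose $v_k\in\{-1,1\}$ so that $v_k\sum_{j<k}\hat\Sigma_{jk}v_j\le0$.
\item Return the scores $\ell_i(x)=w_i^\top x+b_i$ that solve
\[
\min_{w,b}\ \frac1N\sum_{n=1}^N\Big(\max_j\ell_j(\theta^n)-\ell_{i^n}(\theta^n)\Big)
\qquad\text{subject to }w_i^\top v=i\ \text{ for } i=1,\dots,K .
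\]
\end{enumerate}
With one extra variable per sample, Step 2 is a linear program. It is feasible and its objective is nonnegative, so it has a solution.

\begin{theorem}\label{thm:algorithm}
Let $F$ be a continuous prior on $[0,1]^m$, let $\pi$ be a $K$-signaling scheme, and let $\eps,\delta\in(0,1)$. Given $N=\mathrm{poly}(m,K,1/\eps,\log(1/\delta))$ independent samples, Algorithm 1 returns a $K$-linear-score policy $\hat\pi$ such that, with probability at least $1-\delta$,
\[
|U(\hat\pi)-U(\pi)|\ \le\ \frac L{\sqrt m}+(1+L)\eps
\]
simultaneously for all $L$ and all utilities that are $L$-Lipschitz in $\|\cdot\|_\infty$.
\end{theorem}

The proof, given in Appendix~\ref{app:algorithm}, combines the first-order conditions on the sample with uniform convergence. The theorem takes $\pi$ as given and makes no claim about the cost of finding a good unrestricted scheme.

\section{Conclusions}

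For Lipschitz utilities, the worst-case cost of using a convex partition decreases with the dimension. It is at most $L\sigma/\sqrt m$ for every continuous prior and every number of signals, and this rate is tight. Rule lists achieve a loss of order $L/\sqrt m$ on the cube under independence and a stronger Lipschitz condition. These results also show that convexity alone restricts a high-dimensional designer very little. A regulator who wants to exclude the outcomes of lotteries has to ask for more.

Several questions remain open. Our scores may use all the attributes, and it would be useful to know the loss when each may use only a few. Under the uniform prior we prove tightness only for $K=2$, and the loss might be smaller when $K$ is very large. We also do not know how the PoE moves toward $1/(m+1)$ as $L$ grows beyond $\sqrt m$.

\appendix

\section{Omitted Proofs in Section~\ref{sec:convex}}

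\subsection{Proof of Lemma~\ref{lem:dilation}}\label{app:dilation}

Let $X$ have law $F$ conditioned on $P$, and write $\mu=\mu(P)$. Let $\tau^2>0$ be the smallest eigenvalue of the covariance matrix of $X$, with unit eigenvector $w$.

The density of $X$ is log-concave, and hence so are its one-dimensional marginals. A nonnegative random variable with a log-concave density has an increasing hazard rate, so its standard deviation is at most its mean \citep{BMP63}. Thus every halfspace $\{a^\top x\ge b\}\supseteq P$ with $|a|=1$ satisfies
\[
a^\top\mu-b\ \ge\ \sqrt{\operatorname{Var}(a^\top X)}\ \ge\ \tau .
\]
It follows that $P$ contains the ball of radius $\tau$ around $\mu$. The hypothesis then gives $\tau\le3r$.

Let $W$ be uniform on $[-1,1]$ and independent of $X$, and set
\[
Y:=X+9(\mu+\tau Ww).
\]
By convexity, $Y\in P+9P=10P$. Let $h$ denote differential entropy. The Gibbs inequality says that a random vector $Z$ with a density supported in a set $A$ satisfies
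\[
\ln F(A)\ \ge\ h(Z)-\tfrac12\E|Z|^2-\tfrac m2\ln(2\pi),
\]
with equality when $Z$ has law $F$ conditioned on $A$. Both $X$ and $Y$ have bounded densities and finite second moments, so their entropies are finite. Hence
\begin{equation}\label{eq:gibbs}
\ln\frac{F(10P)}{F(P)}\ \ge\ h(Y)-h(X)-\tfrac12\big(\E|Y|^2-\E|X|^2\big).
\end{equation}
The second moments satisfy
\[
\E|Y|^2-\E|X|^2=99|\mu|^2+27\tau^2\le466r^2<1.2 .
\]
For the entropies, the data processing inequality for mutual information gives
\[
h(Y)-h(X)=I(W;Y)\ \ge\ I(W;w^\top Y)=h(w^\top Y)-h(w^\top X).
\]
Adding an independent variable does not decrease entropy, so $h(w^\top Y)\ge h(9\tau W)=\ln(18\tau)$. The Gaussian maximizes entropy for a given variance, so $h(w^\top X)\le\ln(\sqrt{2\pi e}\,\tau)$. Therefore $h(Y)-h(X)\ge\ln(18/\sqrt{2\pi e})>1.4$. The right-hand side of \eqref{eq:gibbs} exceeds $0.8>\ln2$.\qed

\section{Omitted Proofs in Section~\ref{sec:trees}}

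\subsection{Proof of Proposition~\ref{prop:limits}}\label{app:limits}

\textbf{Part (a).} We average a Lipschitz version of the bi-pooling example used by \citet{CLTT25} over the coordinates. Let $T=\{1/3,2/3\}$ and $u(x)=1-\frac1m\sum_k\dist(x_k,T)$. For each $k$ independently, send a bit that equals one with probability $\theta_k$. This scheme earns $1$.

Consider a partition of $[0,1]$ into intervals, and call an interval good if its midpoint is within $1/24$ of $T$. A single good interval has length at most $3/4$. If there are several, let $[a,b]$ be the leftmost and $[a',b']$ the rightmost. Since $b\le a'$,
\[
b'-a\ \le\ (a'+b')-(a+b)\ \le\ 2\big(\tfrac{17}{24}-\tfrac7{24}\big)=\tfrac56 .
\]
So the good intervals have total length at most $5/6$. The expected distance from the midpoint to $T$ is thus at least $\frac16\cdot\frac1{24}=\frac1{144}$.

A rectangular partition cuts almost every line in direction $k$ into intervals. The midpoint of each interval is the $k$-th coordinate of the mean of its rectangle. Integrating over these lines and averaging over $k$ proves (a).

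\medskip\noindent
\textbf{Part (b).} Let $X$ be uniform on the six points
\[
\begin{array}{lll}
A_1=(5,4,-9),&A_2=(-9,5,4),&A_3=(4,-9,5),\\
B_1=(2,-3,1),&B_2=(1,2,-3),&B_3=(-3,1,2).
\end{array}
\]
Coordinate $i$ is the unique largest coordinate on the pair $\{A_i,B_i\}$. We also have $101B_1=47A_3+50B_2+4A_2$. By cyclic symmetry, each $B_i$ is in the convex hull of the other two pairs. Let $T_i=(A_i+B_i)/2$ and $T=\{T_1,T_2,T_3\}$.

Let $\mathcal Q$ be the compact set of three-signal schemes $q$ for $X$ whose first signal satisfies
\begin{equation}\label{eq:hull}
q_1(B_i)\ \le\ \max_{j\ne i}\max\{q_1(A_j),q_1(B_j)\}\qquad(i=1,2,3).
\end{equation}
Here signals of probability zero are allowed. Let $S$ be the signal, and let $D(q):=\E\min\{1,\dist(\E[X\mid S],T)\}$. The function $D$ is continuous.

We claim that $D>0$ on $\mathcal Q$. Suppose that $\E[X\mid S]=T_{i(S)}$ almost surely. Then $\E X_{i(S)}=7/2=\E\max_jX_j$, so $X$ belongs to pair $i(S)$ almost surely. There are three signals and three pairs, so each signal is sent with probability one on one pair and is never sent on the others. This violates \eqref{eq:hull}. Hence $\kappa:=\min_{\mathcal Q}D>0$.

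We now define the instance. Assign each coordinate $k\le m$ to a block $j(k)\in\{1,2,3\}$, so that each block has at least $m/5$ coordinates. Let
\[
\theta_k:=\big(X_{j(k)}+10+Z_k\big)/20\ \in[0,1],
\]
where the $Z_k$ are uniform on $[-\kappa/4,\kappa/4]$ and independent of each other and of $X$. For $x\in\R^m$, let $\Lambda_j(x)$ be the average of $20x_k-10$ over block $j$. Put $u(x):=\max\{0,1-\dist(\Lambda(x),T)\}$. By Cauchy--Schwarz, $u$ is $20\sqrt5$-Lipschitz in $\|\cdot\|_{\rm rms}$, and $20\sqrt5<45$. Given $\theta$, drawing the pair from its conditional distribution and announcing it earns $1$.

In a tree with at most three leaves, some leaf is a halfspace $H$. The probability $\Pr[\theta\in H\mid X=x]$ is a nondecreasing function of a linear form in $x$, so it satisfies \eqref{eq:hull}. The tree therefore induces a scheme in $\mathcal Q$. Since $|\Lambda(\theta)-X|\le\sqrt3\kappa/4$ always, the tree earns at most $1-\kappa+\sqrt3\kappa/4\le1-\kappa/2$.\qed

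\section{Omitted Proofs in Section~\ref{sec:computation}}

\subsection{Proof of Theorem~\ref{thm:algorithm}}\label{app:algorithm}

\emph{On the sample.} Step 1 ensures that $v^\top\hat\Sigma v\le\tr\hat\Sigma\le m/4$. The optimality conditions for Step 2 provide multipliers $\tau_i$ and, for each $n$, a probability vector $(q_{ni})_i$ supported on the maximizers of $\ell_i(\theta^n)$, such that
\begin{equation}\label{eq:kkt}
\frac1N\sum_n\big(q_{ni}-\one\{i^n=i\}\big)=0,\qquad
\frac1N\sum_n\big(q_{ni}-\one\{i^n=i\}\big)\theta^n=\tau_iv .
\end{equation}
Let $\hat\theta$ be the sample mean. By the first identity, we may replace $\theta^n$ by $\theta^n-\hat\theta$ in the second. We then take the inner product with $v$ and sum absolute values over $i$:
\[
m\sum_i|\tau_i|\ \le\ \frac2N\sum_n\big|v^\top(\theta^n-\hat\theta)\big|\ \le\ 2\sqrt{v^\top\hat\Sigma v}\ \le\ \sqrt m .
\]
Let $P_i$ be the cells of $\hat\pi$. Almost surely, no hyperplane contains more than $m$ sample points. The scores have distinct slopes along $v$, so at most $mK^2$ sample points have a tie. At all other sample points, $q_{ni}=\one_{P_i}(\theta^n)$.

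\emph{From the sample to the prior.} Let $\eta:=\eps/(6K)$. Intersections of $K$ halfspaces in $\R^m$ have VC dimension $O(mK\log(2K))$ \citep{BEHW89}. By the uniform convergence theorem of \citet{VC71} and Hoeffding's inequality, a polynomial sample size ensures that $mK^2/N\le\eta$ and that, with probability at least $1-\delta$:
\begin{itemize}
\item every intersection of at most $K$ halfspaces has empirical frequency within $\eta$ of its probability;
\item for all $i$ and $k$, the sample averages of $\one\{i^n=i\}$ and $\theta_k^n\one\{i^n=i\}$ are within $\eta$ of their expectations.
\end{itemize}
We have $\theta_k\one_{P_i}=\int_0^1\one_{P_i\cap\{\theta_k\ge t\}}\,dt$, so the first property also controls the sample average of $\theta_k\one_{P_i}$ to within $\eta$.

Let $p_i'=F(P_i)$ and $\mu_i'=\mu(P_i)$, where $\mu_i'$ is any point of the cube if $p_i'=0$. Combining the bounds above with \eqref{eq:kkt} gives
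\[
|p_i'-p_i|\le3\eta,\qquad\|p_i'\mu_i'-p_i\mu_i\|_\infty\le|\tau_i|+3\eta .
\]
Hence $p_i\|\mu_i'-\mu_i\|_\infty\le|\tau_i|+6\eta$. For any $L$-Lipschitz $u$ with values in $[0,1]$,
\[
|U(\hat\pi)-U(\pi)|\ \le\ \sum_i|p_i'-p_i|+L\sum_ip_i\|\mu_i'-\mu_i\|_\infty
\ \le\ \frac\eps2+L\Big(\frac1{\sqrt m}+\eps\Big).
\]
This proves the theorem.\qed

\end{document}
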